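# A sharp threshold for the value of regulators in estimating gene expression networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assisted analysis uses measurements on regulators to estimate the precision matrix of $p$ gene expressions. We study how these measurements change the minimax rate under the spectral norm. The model is a linear Gaussian system of at most $p^2$ genes and regulators. Each variable has at most $d$ regulators and $d$ targets, and the matrix of $j$-step effects has norm at most $K\delta^j$, for fixed $d\ge2$, $\delta<1$, and $K$. For $\log p\le n\le p$ subjects, put $\lambda=\sqrt{\log p/n}$ and $\gamma=\log d/\log(1/\delta)$. With all regulators measured, the rate is $\lambda$. With expressions alone, there is a phase transition at $d\delta^2=1$. Below it, a new minimum distance estimator attains $\lambda^{1-\gamma/2}$ up to a power of $\log(e/\lambda)$, and no larger exponent is valid for all $K$. Above it, for sufficiently large $K$, consistent estimation requires $n/p\to\infty$. The lower bounds persist when any fixed number of upstream regulator layers is measured.

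**Keywords:** assisted analysis; graphical model; latent variables; minimax rate; phase transition

## 1 | INTRODUCTION

A gene expression network is commonly summarized by the precision matrix $\Theta$ of the expression levels. Many studies also measure regulators of expression, such as methylation, microRNAs, and copy numbers. Profiling them is costly. It is therefore important to know what is lost by omitting them when $\Theta$ is the only target.

Fan et al¹ proposed the assisted graphical model (AGM). It fits a sparse regression of expressions on regulators, uses the fit to modify the sample covariance matrix, and then applies the graphical Lasso. The AGM performed well in their simulations, including those with incomplete profiling. However, its error bound is the one already known for expression-only analysis,²˒³ so the theory does not quantify a gain.

Unmeasured variables have been studied mainly under two kinds of assumptions. Under the first, they are few, and $\Theta$ is sparse plus low rank.⁴⁻⁶ Under the second, they have local effects, with additional structure that permits recovery, such as a tree or a locally tree-like graph.⁷⁻⁹ A regulatory system may have many more unmeasured variables than genes, with many short cycles. For such systems, one can use the decay of covariances and apply thresholding,¹⁰ which is optimal over classes defined by row sparsity alone.¹¹

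In this article, the regulation relationships are assumed sparse and stable, and $\Theta$ itself need not be sparse. With the notation of the abstract, our results are as follows.

| Measured variables | Range | Minimax spectral-norm error |
|---|---|---|
| Genes and all regulators | all $d,\delta$ | $\lambda$ |
| Genes only | $d\delta^2<1$ | $\lambda^{1-\gamma/2}$ |
| Genes only | $d\delta^2>1$ | $\min\{1,\sqrt{p/n}\}$ |

In the second row, the upper bound has a factor $\log^4(e/\lambda)$, and the lower bound comes within any given $\eta>0$ of the exponent. The lower bounds in the last two rows require $K$ to be large enough, depending on $d$, $\delta$, and $\eta$. For fixed $\gamma$ and $\eta$, $K=1$ suffices when $d$ is large. The exponent $1-\gamma/2$ improves on the exponent $(2-\gamma)/(2+\gamma)$ obtained from thresholding. To our knowledge, neither the optimal exponent nor the threshold has been identified before.

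The upper bound uses the minimum distance idea of Yatracos,¹² a chaining argument, and a dyadic decomposition due to Bilu and Linial.¹³ The new step is to order the unmeasured variables by the number of paths that they carry. The lower bound uses the Ramanujan graphs of Morgenstern,¹⁴ with commuting left and right actions as in the work of Dinur et al.¹⁵ It is known that sparse matrices approximate the averaging projection on an expander.¹⁶ The new step is to realize such approximations by stable regulatory systems at the fastest possible rate.

Section 2 gives the model, the estimators, and the theorems. Section 3 illustrates them, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 | METHODS

For each subject, let $\mathbf z=(\mathbf y^\top,\mathbf x^\top)^\top$ collect $p$ gene expressions and $q$ regulators. There are $n$ iid subjects, and $S=n^{-1}\sum_i\mathbf y_i\mathbf y_i^\top$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

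### 2.1 | Modeling the regulation

Every variable follows a linear regulation equation:
$$\mathbf z=T\mathbf z+\mathbf w,\qquad \mathbf w\sim\mathcal N(0,\Lambda),\tag{1}$$
where $\Lambda$ is diagonal and $T_{uv}$ is the direct effect of $v$ on $u$. Both matrices are unknown. The target is $\Theta=\Sigma^{-1}$, where $\Sigma=\operatorname{Cov}(\mathbf y)$. Fix an integer $d\ge2$ and constants $0<\delta<1$ and $K\ge1$.

**Condition 1.** Each row and each column of $T$ has at most $d$ nonzero entries.

**Condition 2.** $\|T^j\|\le K\delta^j$ for all $j\ge0$.

**Condition 3.** The diagonal entries of $\Lambda$ lie in $[1/K,K]$, and $p+q\le p^2$.

Condition 1 is the sparsity of regulation. Condition 2 says that indirect effects decay geometrically, and for $K=1$ it reduces to $\|T\|\le\delta$. Feedback is allowed. If genes have no targets, their equations have the form $\mathbf y=B^\top\mathbf x+\text{noise}$ used for the AGM.

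Under these conditions,
$$\operatorname{Cov}(\mathbf z)=(I-T)^{-1}\Lambda(I-T^\top)^{-1}=\sum_{a,b\ge0}T^a\Lambda(T^\top)^b.\tag{2}$$
Its eigenvalues, and those of $\Sigma$, lie in $[1/\kappa,\kappa]$, where $\kappa=\max\{K(1+K\delta)^2,\ K^3(1-\delta)^{-2}\}$.

**Remark 1. Clipping.** To *clip* an estimate is to replace it by a nearest symmetric matrix, in spectral norm, with eigenvalues in $[1/\kappa,\kappa]$. This at most doubles its error. On that set of matrices, inversion changes distances by a factor of at most $\kappa^2$. Thus estimating $\Sigma$ and estimating $\Theta$ are equivalent up to constants.

### 2.2 | Estimation with and without regulators

Throughout,
$$\lambda=\sqrt{\frac{\log p}{n}},\qquad \gamma=\frac{\log d}{\log(1/\delta)}.$$
Note that $\gamma<2$ if and only if $d\delta^2<1$.

When all of $\mathbf z$ is measured, we estimate its precision matrix by constrained $\ell_1$ minimization (CLIME).¹⁷ We then clip, invert, extract the gene block, and invert again.

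When only $\mathbf y$ is measured, put $L=\lceil\log(e/\lambda)/\log(1/\delta)\rceil$, and let $M(T,\Lambda)$ be the gene block of
$$\sum_{a+b\le L}T^a\Lambda(T^\top)^b .$$
A *grid network* is a pair $(T,\Lambda)$ on $p^2$ variables such that $T$ satisfies Condition 1, $\Lambda$ is diagonal, and all entries lie in $p^{-C_1}\mathbb Z\cap[-K,K]$. The constant $C_1$ is chosen in Appendix B. Let $\mathcal M$ be the finite set of matrices $M(T,\Lambda)$ arising from grid networks. Define the seminorm
$$\Phi(E)=\max_{M,M'\in\mathcal M}\ \max_{\mathcal A,\mathcal B}\ \frac{\big|\sum_{i\in\mathcal A,\,j\in\mathcal B}E_{ij}\operatorname{sign}(M_{ij}-M'_{ij})\big|}{\sqrt{|\mathcal A||\mathcal B|}},\tag{3}$$
where $\mathcal A,\mathcal B$ range over nonempty sets of genes and $\operatorname{sign}(0)=0$. Take
$$\hat M\in\operatorname*{argmin}_{M\in\mathcal M}\Phi(S-M),\tag{4}$$
and let $\hat\Theta$ be the inverse of the clipped $\hat M$. The seminorm pools covariances that are too small to be detected individually, using only sign patterns that sparse networks can produce.

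### 2.3 | Statistical properties

Define the minimax risk as $\inf_{\tilde\Theta}\sup E\|\tilde\Theta-\Theta\|$, with the supremum over all systems satisfying Conditions 1 to 3. Denote it by $\mathcal R_{\rm all}$ when $\mathbf z$ is measured, and by $\mathcal R_{\rm gene}$ when only $\mathbf y$ is measured.

Positive constants $c,C$ may change from line to line. They depend only on $d,\delta,K$ and, where these appear, $\eta$ and $r$. In all three theorems, $p$ exceeds a constant of the same kind. The first theorem is a benchmark that follows from standard results.

**Theorem 1.** If $\log p\le n\le p$, then $c\lambda\le\mathcal R_{\rm all}\le C\lambda$.

**Theorem 2.** If $d\delta^2<1$ and $\log p\le n\le p$, then under Conditions 1 to 3, the estimator based on (4) satisfies
$$E\|\hat\Theta-\Theta\|\le C\lambda^{1-\gamma/2}\log^4(e/\lambda).$$

**Theorem 3.**

(a) Suppose $d\delta^2\le1$. For each $\eta>0$, there is $K_0=K_0(d,\delta,\eta)$ such that, for $K\ge K_0$ and $\log p\le n\le p$,
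$$\mathcal R_{\rm gene}\ge c\lambda^{1-\gamma/2+\eta}.$$
For fixed $\gamma$ and $\eta$, one can take $K_0=1$ for all sufficiently large $d$.

(b) Suppose $d\delta^2>1$. There is $K_0=K_0(d,\delta)$ such that, for $K\ge K_0$ and all $n\ge1$,
$$c\min\{1,\sqrt{p/n}\}\le\mathcal R_{\rm gene}\le C\min\{1,\sqrt{p/n}\}.$$
One can take $K_0=1$ if $d\delta^2\ge66$.

(c) For each fixed $r$, both lower bounds remain true if all regulators at most $r$ steps upstream of a gene are also measured.

Below the threshold, error $\varepsilon$ thus costs about $\varepsilon^{-2}\log p$ subjects with regulators and $\varepsilon^{-4/(2-\gamma)}\log p$ subjects without them. This reading is up to arbitrarily small powers of $\varepsilon$, for large $K$ and sample sizes not exceeding $p$. The second exponent diverges at the threshold. Beyond it, the rate is that of an unstructured covariance matrix, so the sparsity of regulation is of no help in the worst case.

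**Remark 2. The threshold.** Paths of length $j$ reach about $d^j$ variables, with total effect of Euclidean size about $\delta^j$. The sum of the absolute effects can then be $(\delta\sqrt d)^j$. Appendix C shows that this bound is essentially attained through cancellation between paths of different lengths, even though Condition 2 holds for each length. The criterion $d\delta^2=1$ has the same form as the Kesten–Stigum threshold for branching processes.¹⁸

### 2.4 | Computation

The assisted estimator can be computed in polynomial time. The estimator (4) involves an exhaustive search and serves to establish the minimax rate.

Thresholding gives a polynomial-time alternative whenever $d\delta^2<1$. The terms of (2) with $a+b=j$ have at most $(j+1)d^j$ nonzero entries per row and total norm at most $C(j+1)\delta^j$. Their absolute row sums are hence at most $C(j+1)^{3/2}(\delta\sqrt d)^j$. With probability at least $1-1/p$, thresholding $S$ at $C\lambda$ gives entrywise errors at most $C\min\{\lambda,|\Sigma_{ij}|\}$.¹⁰ For every $\ell\ge1$, the spectral error is therefore at most
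$$C\{\ell d^\ell\lambda+\ell^{3/2}(\delta\sqrt d)^\ell\}.$$
Choosing $(\delta/\sqrt d)^\ell\asymp\lambda$ yields $C\lambda^{(2-\gamma)/(2+\gamma)}\log^{3/2}(e/\lambda)$.

## 3 | EXAMPLES

**Example 1.** Let $d=4$ and let $K$ be large. For $\delta=1/4$, we have $\gamma=1$. Error $\varepsilon$ then needs about $\varepsilon^{-2}\log p$ subjects with regulators and about $\varepsilon^{-4}\log p$ without them, while the thresholding bound asks for about $\varepsilon^{-6}\log p$. For $\delta>1/2$ and small $\varepsilon$, expression-only analysis needs order $p/\varepsilon^2$ subjects. The assisted requirement is still of order $\varepsilon^{-2}\log p$.

**Example 2.** Suppose that only the direct regulators of the genes are profiled. By Theorem 3(c), no method, including the AGM, can improve the worst-case exponent in this design. In the systems used to prove this, each gene has one direct regulator, and the gene errors are iid. The gain in rate comes from measuring the system behind the direct regulators.

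## 4 | DISCUSSION

For sparse and stable linear Gaussian regulation, the single index $\gamma$ determines how much measuring regulators can improve the minimax rate. The improvement is polynomial for $\gamma<2$, and it changes the dependence on dimension from $p$ to $\log p$ for $\gamma>2$.

These are worst-case results for the spectral norm, which controls the variances of all linear combinations of expressions simultaneously. They do not concern exact edge recovery or the Frobenius loss, and we report no numerical experiments. The exponent and the threshold are sharp when $K$ is allowed to be large. For $K=1$ and a given $d$, we locate the threshold only between $d\delta^2=1$ and $d\delta^2=66$. It remains open whether a polynomial-time estimator can attain the rate of Theorem 2.

## APPENDIX A

### PROOF OF THEOREM 1

The joint precision matrix $\Omega=(I-T)^\top\Lambda^{-1}(I-T)$ has at most $(d+1)^2$ nonzero entries per row, and its absolute row sums are at most $(d+1)\kappa$. For $N$ Gaussian variables with bounded variances, bounded row sparsity, and bounded absolute row sums of $\Omega$, Theorem 1 of Cai et al¹⁷ gives $\|\hat\Omega-\Omega\|\le C\sqrt{\log N/n}$ with probability at least $1-4/N$, provided that $\log N/n$ is below a constant. Here $p\le N\le p^2$ and $1/p\le\lambda$. After clipping, the loss is bounded, which handles both the exceptional event and the case $\lambda\ge c$. Remark 1 gives the upper bound.

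We use Fano's inequality in the following form.¹⁹

> Suppose that $N_0\ge16$ parameters are pairwise at distance at least $2\Delta$. If each $n$-sample law has Kullback–Leibler divergence at most $(\log N_0)/4$ from a common reference law, then the minimax risk is at least $\Delta/2$.

Take $\Lambda=I$ and $T=t\,e_je_1^\top$ for $j=2,\dots,p$, where $t=\lambda\min\{\delta,1/2\}$. The divergence from the law with $T=0$ is $nt^2/2\le(\log p)/8$. The matrices $\Sigma$ are pairwise at distance at least $t$. This proves the lower bound. ∎

## APPENDIX B

### PROOF OF THEOREM 2

We have $\delta^L\le\lambda$, $d^{L/2}\le C\lambda^{-\gamma/2}$, and $L\asymp\log(e/\lambda)\le C\log p$. Put
$$s=2\sum_{j=0}^L(j+1)d^j\le CLd^L,\qquad W=2\sum_{j=0}^L(j+1)^2d^{j/2}\le CL^2d^{L/2}.$$
The difference of two matrices in $\mathcal M$ has at most $s$ nonzero entries in each row and column.

**Step 1. Approximation.** Add isolated variables so that there are $p^2$ in total. By Conditions 2 and 3, truncating (2) at $a+b\le L$ has error at most $CL\delta^L$. Rounding the entries of $T$ and $\Lambda$ toward zero onto the grid changes the truncated sum by at most $C^Lp^{-C_1}$. We choose $C_1$ so that this is at most $\delta^L$. Hence some $M^*\in\mathcal M$ satisfies $\|\Sigma-M^*\|\le CL\delta^L$.

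Applying the Cauchy–Schwarz inequality to each row bounds the numerator of (3) by $|\mathcal A|\sqrt s\,\|E\|$. Applying it to each column gives $|\mathcal B|\sqrt s\,\|E\|$. Thus $\Phi(E)\le\sqrt s\,\|E\|$, and
$$\Phi(\Sigma-M^*)\le C\sqrt s\,L\delta^L.\tag{B1}$$

**Step 2. Loads.** Fix two grid networks, with matrices $M$ and $M'$, and two gene sets $\mathcal A$ and $\mathcal B$. An $(a,b)$-*trek* from $i$ to $j$ is a sequence $i=v_0,v_1,\dots,v_{a+b}=j$ whose first $a$ steps go from a variable to one of its regulators, and whose last $b$ steps go from a variable to one of its targets. Its weight is $\Lambda_{v_av_a}$ times the product of the entries of $T$ along it. Expanding the matrix products shows that $M_{ij}$ is the total weight of the treks from $i$ to $j$ with $a+b\le L$. This is the usual trek rule.²⁰

Let $\sigma$ index a choice of one of the two networks, a type $(a,b)$ with $a+b\le L$, and a position $0\le t\le a+b$. Then $\sum_\sigma d^{(a+b)/2}=W$.

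For $i\in\mathcal A$, let $f_\sigma(i,v)$ count the initial segments $(v_0,\dots,v_t)$ of this type from $i$ to $v$. For $j\in\mathcal B$, let $g_\sigma(j,v)$ count the final segments $(v_t,\dots,v_{a+b})$ from $v$ to $j$. Both are zero for other $i,j$. By Condition 1,

- the sum of $f_\sigma$ over either argument is at most $d^t$;
- the sum of $g_\sigma$ over either argument is at most $d^{a+b-t}$.

Write $f_\sigma(v)=\sum_if_\sigma(i,v)$ and $g_\sigma(v)=\sum_jg_\sigma(j,v)$. Define the *load* of $v$ as
$$\omega(v)=\sum_\sigma f_\sigma(v)g_\sigma(v).$$
Every variable on a trek from $\mathcal A$ to $\mathcal B$ has load at least 1, and all loads are at most $W^2$. By the Cauchy–Schwarz inequality,
$$\sum_v\sqrt{\omega(v)}\le\sum_\sigma\sum_v\sqrt{f_\sigma(v)g_\sigma(v)}\le W\sqrt{|\mathcal A||\mathcal B|}.$$
So the set $V_\tau=\{v:\omega(v)\ge\tau\}$ satisfies
$$|V_\tau|\le W\sqrt{|\mathcal A||\mathcal B|/\tau}.\tag{B2}$$

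Next, define the nonnegative matrix
$$Z_\tau(i,j)=\sum_\sigma\sum_{v:\,\omega(v)<2\tau}f_\sigma(i,v)g_\sigma(j,v).$$
For unit vectors $\alpha$ and $\beta$, we have $|\sum_i\alpha_if_\sigma(i,v)|^2\le f_\sigma(v)\sum_i\alpha_i^2f_\sigma(i,v)$, and likewise for $g_\sigma$. Since $f_\sigma(v)g_\sigma(v)<2\tau$ in the sum,
$$|\alpha^\top Z_\tau\beta|\le\sqrt{2\tau}\sum_\sigma\sum_v\Big\{\sum_i\alpha_i^2f_\sigma(i,v)\Big\}^{1/2}\Big\{\sum_j\beta_j^2g_\sigma(j,v)\Big\}^{1/2}\le\sqrt{2\tau}\,W.\tag{B3}$$
Thus few variables have high load, and few gene pairs depend on variables of low load.

**Step 3. Chaining.** Let $M^\tau$ and $M'^\tau$ retain only the treks contained in $V_\tau$. Let $Q^\tau$ equal $\operatorname{sign}(M^\tau-M'^\tau)$ on $\mathcal A\times\mathcal B$ and zero elsewhere. Then $Q^1$ is the sign pattern in (3), and $Q^\tau=0$ for $\tau>W^2$. Hence
$$Q^1=\sum_{\tau=1,2,4,\dots}\Delta_\tau,\qquad\Delta_\tau=Q^\tau-Q^{2\tau},$$
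with at most $CL$ nonzero terms.

An entry of $\Delta_\tau$ can be nonzero only if a trek between its two genes visits a variable with load below $2\tau$. Therefore $|\Delta_\tau|\le2Z_\tau$ entrywise. By (B3),
$$\|\Delta_\tau\|\le CW\sqrt\tau,\qquad\|\Delta_\tau\|_F^2\le4\,\mathbf 1_{\mathcal A}^\top Z_\tau\mathbf 1_{\mathcal B}\le CW\sqrt{\tau|\mathcal A||\mathcal B|}.\tag{B4}$$

The matrix $\Delta_\tau$ is determined by the following data for each $v\in V_\tau$: its label, its row of $T$ and entry of $\Lambda$ in both networks, and its membership in $\mathcal A$, $\mathcal B$, and $V_{2\tau}$. There are at most $p^C$ possibilities per variable. Over all networks, sets, and $\tau$, at most $p^{Ck}$ distinct matrices $\Delta_\tau$ therefore arise with $|V_\tau|=k$.

For a fixed matrix $Q$ and $t>0$, Bernstein's inequality for Gaussian quadratic forms²¹ gives
$$|\langle S-\Sigma,Q\rangle|\le C\big(\|Q\|_F\sqrt{t/n}+\|Q\|\,t/n\big)$$
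with probability at least $1-2e^{-t}$. Take $t$ to be a large multiple of $k\log p$, and apply a union bound over these matrices and all $k\ge1$. With probability at least $1-1/p$, all increments simultaneously satisfy
$$|\langle S-\Sigma,\Delta_\tau\rangle|\le C\big(\|\Delta_\tau\|_F|V_\tau|^{1/2}\lambda+\|\Delta_\tau\|\,|V_\tau|\lambda^2\big)\le C\sqrt{|\mathcal A||\mathcal B|}\,(W\lambda+W^2\lambda^2).$$
The last inequality uses (B2) and (B4), in which the powers of $\tau$ cancel. Since $\gamma<2$, the quantity $W\lambda\le CL^2\lambda^{1-\gamma/2}$ is bounded. Summing over $\tau$ gives
$$\Phi(S-\Sigma)\le CL^3\lambda^{1-\gamma/2}.\tag{B5}$$

**Step 4. Passing to the spectral norm.** By (4), (B1), and (B5),
$$\phi:=\Phi(\hat M-M^*)\le2\Phi(S-M^*)\le CL^3\lambda^{1-\gamma/2}.$$
Let $Z=|\hat M-M^*|$ entrywise. Taking $(M,M')=(\hat M,M^*)$ in (3) shows that $\mathbf 1_{\mathcal A}^\top Z\mathbf 1_{\mathcal B}\le\phi\sqrt{|\mathcal A||\mathcal B|}$ for all $\mathcal A,\mathcal B$. In particular, the entries of $Z$ are at most $\phi$, and its row and column sums are at most $s\phi$.

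For nonnegative unit vectors $\alpha,\beta$, let $\mathcal A_k=\{i:2^{-k}<\alpha_i\le2^{1-k}\}$, and define $\mathcal B_l$ from $\beta$ in the same way. Put $k_0=\lceil\log_2s\rceil$. The blocks with $|k-l|\le k_0$ contribute to $\alpha^\top Z\beta$ at most
$$4\phi\sum_{|k-l|\le k_0}2^{-k}|\mathcal A_k|^{1/2}\,2^{-l}|\mathcal B_l|^{1/2}\le4(2k_0+1)\phi.$$
In the other blocks, $\alpha_i\beta_j\le2^{-k_0}(\alpha_i^2+\beta_j^2)$, so they contribute at most $2\phi$.

Hence $\|\hat M-M^*\|\le\|Z\|\le CL\phi$, and $\|\hat M-\Sigma\|\le CL^4\lambda^{1-\gamma/2}$. Remark 1 transfers this bound to $\hat\Theta$. The exceptional event contributes at most $C/p\le C\lambda$. ∎

## APPENDIX C

### PROOF OF THEOREM 3

The upper bound in (b) follows from clipping $S$ and the standard bound $E\|S-\Sigma\|\le C(\sqrt{p/n}+p/n)$.²¹ For the lower bounds, we construct acyclic systems with $\Lambda=I$. We use the following result of Morgenstern (Theorem 5.13 of that work).¹⁴

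> Let $D-1\ge2$ be a power of two. For every sufficiently large even $\ell$, the group $G=\mathrm{PSL}_2(\mathbb F_{(D-1)^\ell})$ has a generating set of $D$ involutions whose Cayley graph has all adjacency eigenvalues, except the simple eigenvalue $D$, in $[-2\sqrt{D-1},2\sqrt{D-1}]$.

For fixed $D$, consecutive orders $m=|G|$ in this family have bounded ratio. Below, $g$ and $g'$ range over the $D$ generators, and $\theta$ is a number with $2/\sqrt{D-1}\le\theta<1$.

**Step 1. A telescoping identity.** Define symmetric matrices acting on $\mathbb R^G$ by
$$(Hf)(u)=\frac1D\sum_gf(gu),\qquad(H'f)(u)=\frac1D\sum_gf(ug),$$
$$(P_gf)(u)=\frac{f(u)-f(ug)}2,\qquad(P'_gf)(u)=\frac{f(u)-f(gu)}2.$$
The matrices $H$ and $H'$ commute, fix $\mathbf 1$, and have norm at most $\theta$ on $\mathbf 1^\perp$. Since the generators are involutions, $P_g$ and $P'_g$ are orthogonal projections with ranges in $\mathbf 1^\perp$. Moreover, $P_g$ commutes with $H$, and $P'_g$ commutes with $H'$. In particular,
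$$\|HP_g\|\le\theta,\qquad\|H'P'_g\|\le\theta$$
on all of $\mathbb R^G$.

For $a,b\ge0$, define a *word of length* $a+b$ as
$$\Psi_{g,g',a,b}=(H'P'_{g'})^bP'_{g'}(HP_g)^aP_g=H'^bP'_{g'}H^aP_g .$$
Its average over $g,g'$ is $(I-H)(I-H')H^aH'^b/4$. Let $L\ge1$ be an integer to be chosen, and put
$$F=I-\frac4{D^2}\sum_{g,g'}\sum_{a+b<L}\Psi_{g,g',a,b}.\tag{C1}$$
The matrices $\pi_j=\sum_{a+b=j}H^aH'^b$ satisfy $\pi_j-(H+H')\pi_{j-1}+HH'\pi_{j-2}=0$ for $j\ge1$, with $\pi_{-1}=0$. Hence (C1) telescopes to $F=\pi_L-HH'\pi_{L-1}$. It follows that $F$ is symmetric, $F\mathbf 1=\mathbf 1$, and
$$\|F\|_F^2\le1+m(2L+1)^2\theta^{2L}.\tag{C2}$$

**Step 2. Realizing one word.** A *chain* consists of successive layers of variables, with edges only from each layer to the next. It has input nodes in its first layer and output nodes in its last, both indexed by $G$. Its *transfer matrix* gives the total effects of the inputs on the outputs.

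We give two constructions. In each, a word $\Psi$ of length $j$ is represented by a chain that satisfies Condition 1, has $O(j+1)$ layers of $O(m)$ variables, and has transfer matrix
$$c_0(\nu/\theta)^j\,\Psi,\tag{C3}$$
for constants $c_0>0$ and $0<\nu<1$. Let $T_0$ be the coefficient matrix of a disjoint union of such chains.

*Construction I (any $d$).* Fix an integer $R$ with $E:=d^R>9$. Let $D-1$ be the largest power of two with $D\le E$, so that $D-1\ge E/2$. Set
$$\theta=3d^{-R/2},\qquad\nu=\delta^{R+2}.$$
Each layer is indexed by $G\times\{1,\dots,d\}^R$. Identify $D$ values of the second index with the generators.

Let $J$ average over the second index. It is a product of $R$ projections, each averaging one digit and having $d$ nonzero entries per row and column. Define $(Uf)(u,g)=f(gu,g)$ at generator indices and $Uf=0$ at the other indices. Define $U'$ in the same way with $ug$ in place of $gu$. With $H$, $H'$, $P_g$, and $P'_g$ acting on the first index,
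$$JUP_gJ=\frac DE\,HP_gJ,\qquad JU'P'_gJ=\frac DE\,H'P'_gJ.\tag{C4}$$

A *round* consists of $R+2$ steps: a projection $P_g$ or $P'_{g'}$, then one of $U$, $U'$, $I$, and then the $R$ factors of $J$. The chain for $\Psi_{g,g',a,b}$ has, in order,

1. one round $JIP_g$;
2. $a$ rounds $JUP_g$;
3. one round $JIP'_{g'}$;
4. $b$ rounds $JU'P'_{g'}$.

Multiply every step by $\beta$, where $\beta^{R+2}=\nu E/(D\theta)$. Place the inputs and outputs at one fixed value of the second index. By (C4), the transfer matrix is (C3) with $c_0=\beta^{2(R+2)}/E$.

Before scaling, each step has norm at most 1. Any $k$ consecutive steps contain at least $k/(R+2)-2$ complete rounds. Discard the first of these and the at most two that use $I$. Each remaining round is preceded by the projection $J$, so it contributes a factor at most $D\theta/E<1$, by (C4). After scaling,
$$\|T_0^k\|\le\beta^k\Big(\frac{D\theta}E\Big)^{k/(R+2)-5}=K_1\delta^k,\qquad K_1=\Big(\frac E{D\theta}\Big)^5.$$

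*Construction II ($d\ge18$).* Let $D-1$ be the largest power of two with $2D\le d$. Set
$$\theta=\frac2{\sqrt{D-1}}<\frac4{\sqrt{d-2}},\qquad\nu=\frac\delta2.$$
Index each layer by $G$. Use the step $\nu P_g$, then $a$ steps $(\nu/\theta)HP_g$, then $\nu P'_{g'}$, and then $b$ steps $(\nu/\theta)H'P'_{g'}$. Every step has at most $2D\le d$ nonzero entries per row and column. This gives (C3) with $c_0=\nu^2$, and $\|T_0\|\le\delta/2$.

In both constructions, put
$$\mu=\frac\nu\theta,\qquad\gamma_*=\frac{\log(1/\theta)}{\log(1/\nu)}.$$
Then $0<\gamma_*<\gamma/2$, and $\mu>1$ if and only if $\gamma_*>1$. Moreover, $\gamma_*\to\gamma/2$ as $R\to\infty$ in Construction I, and as $d\to\infty$ with $\gamma$ fixed in Construction II.

**Step 3. Assembling the system.** Take one chain for each word in (C1). For the term $I$, take a single layer whose inputs are also its outputs. Number the chains $k=1,2,\dots$ by increasing word length, with $I$ first. A word of length $j$ then has $k\le C(j+1)^2$.

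There is a binary tree whose $k$th leaf has depth $\ell_k=2\lfloor\log_2k\rfloor+1$, given by the prefix code of Elias.²² For each $u\in G$, take two copies of this tree.

- The *out-tree* is directed away from its root. Its $k$th leaf is input $u$ of chain $k$.
- The *in-tree* is directed toward its root. Its $k$th leaf is output $u$ of chain $k$.

Give all tree edges weight $\rho=\delta/4$. Multiply the edge entering leaf $k$ of each out-tree by a number $s_k\in[-1,1]$.

The total effect of the out-tree roots on the in-tree roots is the sum of the transfer matrices, with coefficients $s_k\rho^{2\ell_k}$. For a word of length $j$, we have $\rho^{2\ell_k}\ge c(j+1)^{-C}$. By (C1) and (C3), we can therefore choose the $s_k$ so that this total effect equals $\varepsilon F$, whenever
$$0<\varepsilon\le\varepsilon_L:=c\min_{0\le j<L}\mu^j(j+1)^{-C}.\tag{C5}$$

The $m$ roots of the in-trees are genes, whose expressions form $\mathbf y_{\rm out}$. Each of the other $p-m$ genes has its own source regulator, so that
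$$\mathbf y_{\rm in}=\rho\mathbf h+\mathbf w_{\rm in},\qquad\mathbf h\sim\mathcal N(0,I_{p-m}).$$
Suppose $m\le p/17$, and put $N=\lfloor(p-m)/m\rfloor\ge16$. Form $m$ disjoint groups of $N$ sources, indexed by $G$. A vector $\zeta\in\{1,\dots,N\}^G$ selects one source from each group. Join the source selected in group $u$ to the root of out-tree $u$, with weight $\rho$.

This system satisfies Condition 1. Write $T=T_0+T_1$, where $T_1$ contains the edges outside the chains. The matrix $T_1$ has at most two nonzero entries per row and column, each of size at most $\rho$. Thus $\|T_1\|\le\delta/2$.

In Construction II, $\|T\|\le\delta$, so Condition 2 holds with $K=1$. In Construction I, the chain edges of any directed path are consecutive. Hence
$$\|T^k\|\le\|T_1\|^k+\sum_{\substack{k_1+k_2+k_3=k\\k_2\ge1}}\|T_1\|^{k_1}\|T_0^{k_2}\|\,\|T_1\|^{k_3}\le(1+4K_1)\delta^k,$$
and we take $K_0=1+4K_1$. The system has at most $2p+CmL^3$ variables. Condition 3 therefore holds for large $p$ when $L\le C\log p$.

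**Step 4. The testing bound.** Let $V_\zeta$ be the $(p-m)\times m$ matrix of the selection, so that $V_\zeta^\top V_\zeta=I$. Then
$$\mathbf y_{\rm out}=\rho\varepsilon FV_\zeta^\top\mathbf h+\boldsymbol\xi.$$
Here $\boldsymbol\xi$ is Gaussian and independent of $(\mathbf h,\mathbf w_{\rm in})$. Its covariance matrix $\Gamma\succeq I$ does not depend on $\zeta$. Consequently, $\mathbf y_{\rm in}\sim\mathcal N(0,(1+\rho^2)I)$, and
$$\mathbf y_{\rm out}\mid\mathbf y_{\rm in}\sim\mathcal N\Big(\frac{\rho^2\varepsilon}{1+\rho^2}FV_\zeta^\top\mathbf y_{\rm in},\ \ \Gamma+\frac{\rho^2\varepsilon^2}{1+\rho^2}F^2\Big).$$
Only the conditional mean depends on $\zeta$. Take as reference the law with this mean replaced by zero. The $n$-sample divergence from it is at most $n\varepsilon^2\|F\|_F^2$.

A Hamming ball of radius $m/4$ in $\{1,\dots,N\}^G$ has at most $2^mN^{m/4}\le N^{m/2}$ elements. Greedy selection thus gives at least $N^{m/2}$ vectors $\zeta$ with pairwise Hamming distances at least $m/4$. The cross-covariance of $\mathbf y_{\rm in}$ and $\mathbf y_{\rm out}$ is $\rho^2\varepsilon V_\zeta F$. Since $F\mathbf 1=\mathbf 1$, any two of these vectors satisfy
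$$\|\Sigma_\zeta-\Sigma_{\zeta'}\|\ge\rho^2\varepsilon\,\frac{\|(V_\zeta-V_{\zeta'})\mathbf 1\|}{\sqrt m}\ge\frac{\rho^2\varepsilon}{\sqrt2}.$$
Fano's inequality applies when $n\varepsilon^2\|F\|_F^2\le(m\log N)/8$. Together with (C2), (C5), and Remark 1, it gives
$$\mathcal R_{\rm gene}\ge c\min\left\{\varepsilon_L,\ \sqrt{\frac{m\log N}n},\ \frac{\theta^{-L}}{2L+1}\sqrt{\frac{\log N}n}\right\}.\tag{C6}$$

**Step 5. Proof of (a).** Choose $R$ in Construction I so that $\gamma_*>\gamma/2-\eta$. For fixed $\gamma$ and large $d$, Construction II also has this property and gives $K_0=1$. Since $\gamma_*<1$, we have $\mu<1$ and $\varepsilon_L\ge c\mu^LL^{-C}$.

Take the smallest available $m\ge p^{\gamma_*}$. For large $p$, we have $m\le p/17$ and $\log N\ge c\log p$. Let $L$ be the smallest positive integer with $\nu^L\le\lambda$. Then
$$\nu^L\ge\nu\lambda,\qquad\theta^{-L}\ge\lambda^{-\gamma_*},\qquad L\le C\log(e/\lambda)\le C\log p.$$
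Also, $\sqrt m\ge p^{\gamma_*/2}\ge\lambda^{-\gamma_*}$, because $n\le p$. Each term in (C6) is therefore at least $c\lambda^{1-\gamma_*}L^{-C}$, which is at least $c\lambda^{1-\gamma/2+\eta}$.

**Step 6. Proof of (b).** Since $\gamma>2$, we can choose $R$ in Construction I so that $\mu>1$. If $d\delta^2\ge66$, Construction II also has $\mu>1$, because $\theta<4/\sqrt{d-2}\le\delta/2$. In either case, $\inf_L\varepsilon_L>0$.

Take the largest available $m\le p/17$, so that $m\ge cp$. Choose $L\le C\log p$ with $(2L+1)\theta^L\le m^{-1/2}$. Then (C6) gives $\mathcal R_{\rm gene}\ge c\min\{1,\sqrt{p/n}\}$.

**Step 7. Proof of (c).** Attach to each gene a directed path of $r$ new variables, with edge weights $\rho$. Declare the endpoints to be the genes, and regard the former genes as regulators. The new edges belong to $T_1$, so the checks in Step 3 are unchanged, apart from $rp$ additional variables.

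The measured variables are now the former genes and the new paths. Given the former genes, the paths have a law that does not depend on $\zeta$, so the divergences in Step 4 are unchanged. The new target covariance is $\rho^{2r}\Sigma_\zeta$ plus a fixed multiple of $I$. Thus (C6) holds with its constant multiplied by $\rho^{2r}$, and Steps 5 and 6 apply. ∎
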